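# Sharp Compression Rates for Currents of Closed Shapes of Bounded Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the current of a closed shape can be approximated by Dirac masses when only a bound on its area is known. For every closed oriented surface of area $A$, in any ambient dimension $d$, some $3m$ Diracs on the surface give error at most $4A^{3/2}/(\sigma m)$ in the Gaussian kernel norm of width $\sigma$. Over surfaces in a cube of side $L$, this order is optimal when $A/\sigma^2\le m\le c(L/\sigma)^d$. In the same range, the optimal order for varifolds is only $A/\sqrt m$. For Matérn kernels we find the sharp worst-case rate for closed shapes in a cube, in every dimension and codimension. For closed meshes, with area replaced by the sum of squared triangle diameters, the rates for currents are attained in mean square by a near-linear-time algorithm that never evaluates the kernel. On meshes of unrestricted extent, ridge leverage score sampling is polynomially worse for the exponential kernel, and also for the Gaussian kernel if its oversampling factor is bounded.

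## 1. Introduction

Currents [2] and varifolds [3] allow curves and surfaces to be compared without point correspondences. A shape acts on test functions by integration, and distances are measured in the dual of a reproducing kernel Hilbert space (RKHS). A mesh with $n$ triangles becomes a sum of $n$ Dirac masses, so a distance costs $O(n^2)$ operations. Large deformation diffeomorphic metric mapping (LDDMM) pays this cost at every iteration, which makes it attractive to compress the sum to $m\ll n$ terms.

Paul, Campbell and Shardlow [1] do so by ridge leverage score (RLS) sampling and orthogonal projection. They bound the error by eigenvalues of the kernel matrix, and obtain decay exponential in a power of $m$ for the Gaussian kernel. The constants depend on the input, including its spread relative to the kernel width. The analysis treats currents and varifolds alike, as arbitrary weighted point clouds. It does not use the fact that the triangles fit together into a surface.

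One would like to choose $m$ from the area of the surface and the kernel width alone. The usual route to such a bound is a regularity assumption, but noisy scans, vessel trees and porous structures need not satisfy one with a useful constant. A surface of unit area can come arbitrarily close to every point of a large cube. Does the dimension of the shape still govern its compression?

### 1.1 Contribution

We answer this with matching upper and lower bounds for currents, and show that varifolds behave differently. For closed surfaces of area at most $A$ in a cube of side $L$ in $\mathbb R^3$, the worst-case error of the best $m$ Diracs has the following order. In the Matérn rows, $A$ and $L$ are fixed and $m\to\infty$.

| Kernel | Currents | Varifolds |
|---|---|---|
| Gaussian, $A/\sigma^2\le m\le c(L/\sigma)^3$ | $A^{3/2}/(\sigma m)$ | $A/\sqrt m$ |
| Matérn, $0<\nu<1$ | $m^{-1/2-\nu/2}$ | at least $m^{-1/2-\nu/3}$ |
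| Matérn, $\nu=1$ | $m^{-1}\sqrt{\log m}$ | at least $m^{-5/6}$ |
| Matérn, $\nu>1$ | $m^{-1-(\nu-1)/3}$ | at least $m^{-1/2-\nu/3}$ |

For currents, the first derivative of the test fields improves the rate according to the dimension of the shape. Further derivatives improve it only according to the dimension of the ambient space. The cause is the isoperimetric inequality: where a closed surface is spread thinly, its normals must nearly cancel. Varifolds have no such cancellation.

We give two upper bounds. The first has an absolute constant in all dimensions. The second comes from a tree algorithm whose output does not depend on the kernel. For meshes without thin triangles, its Gaussian error bound depends only on area and width, and holds uniformly over deformations with bounded derivatives. The lower bounds allow arbitrary centres and weights, so they apply to every method of compression by Diracs.

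These are worst-case results. For a fixed shape and a Gaussian kernel, the exponential rate of [1] is eventually better. We make no claim of sharpness for that kernel when $m$ exceeds $c(L/\sigma)^d$.

### 1.2 Outline

Section 2 discusses earlier work. Section 3 recalls currents and varifolds, and Section 4 collects known tools. Section 5 states the algorithm, the guarantees and their applications, and Section 6 proves them. Section 7 compares the guarantees with RLS sampling, and Section 8 concludes.

## 2. Related work

### 2.1 Compression of currents and varifolds

Durrleman, Pennec, Trouvé and Ayache [4] compress currents by matching pursuit. Hsieh and Charon [5] compress varifolds by optimising centres and weights. The method of [1] handles both representations, using the sampler of [23]. To our knowledge, no earlier rate for this problem exploits closedness and integer multiplicity. Remark 6.5 shows that our rate needs both.

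### 2.2 Kernel quadrature and geometric approximation

For a general measure of unit mass, Maurey's argument [6] gives error $m^{-1/2}$. Stratified versions of it [7, 8] give $m^{-1/2-\nu/d}$ for smoothness $\nu$ on a bounded domain in $\mathbb R^d$. Spectral bounds for kernel quadrature are developed in [9, 10]. Rates that depend on the intrinsic dimension are known for smooth manifolds [11] and Ahlfors regular measures [12]. We assume neither property.

Our proofs adapt several existing ideas.

- Approximating a cycle at a given scale goes back to Federer and Fleming [13]. The variational problem in Section 6.1 is the scaled flat norm used by Morgan and Vixie [15]. Splitting off a part with a lower density bound is a device used by Wenger [16].
- Randomly shifted trees are standard for transport distances [17], and trees of summed normals are used to compute winding numbers [19]. Lemma 6.1 is in the spirit of the estimates for Haar coefficients of functions of bounded variation [18].
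- The rounding step is the balanced sampling of Deville and Tillé [20].
- Lemma 6.3 is a rank argument of the kind used for quadrature [21] and for coherent states [22].

## 3. Currents and varifolds

Throughout, $1\le k<d$ and $p=\binom dk$. We identify $k$-vectors with Euclidean $\mathbb R^p$, and $k$-forms with fields $v:\mathbb R^d\to\mathbb R^p$. For surfaces in $\mathbb R^3$, these are normal vectors and vector fields.

### 3.1 Currents

An oriented $k$-dimensional shape defines an $\mathbb R^p$-valued measure $\mu$, namely its unit tangent $k$-vector times its volume measure. We write $\mu(v)=\int\langle v,d\mu\rangle$. If $V$ is the RKHS with kernel $K(x,y)I_p$, the dual norm is
$$\|\mu\|^2=\iint K(x,y)\,\langle d\mu(x),d\mu(y)\rangle .$$
We consider two models.

**Exact model.** A shape is a compactly supported integral $k$-current $T$ [14]. This includes all compact oriented piecewise smooth submanifolds. Its *size* is its mass $\mathbf M(T)$, which is its volume counted with multiplicity. Its *boundary measure* is $\mathbf M(\partial T)$, and it is *closed* if $\partial T=0$.

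**Discrete model.** A shape is a mesh of oriented $k$-simplices $\Delta_1,\dots,\Delta_n$, which may intersect. Faces that coincide with opposite orientations are glued in pairs. The *boundary measure* is the total $(k-1)$-volume of the unglued faces, and the mesh is *closed* if there are none. As in [1], its current is
$$\mu=\sum_{i=1}^n\delta_{c_i}\alpha_i ,$$
where $c_i$ is the centroid of $\Delta_i$ and $\alpha_i\in\mathbb R^p$ is its oriented volume. Its *size* is $\sum_ih_i^k$, where $h_i=\operatorname{diam}\Delta_i$.

The size of a mesh is at least $\sum_i|\alpha_i|$. For triangles with angles bounded below it is comparable to the area, however much the triangles vary in diameter.

### 3.2 Varifolds

The varifold of a shape is the positive measure on $\mathbb R^d\times\mathbb S^{p-1}$ that records position and unit tangent $k$-vector. For a mesh it is $\sum_i|\alpha_i|\,\delta_{(c_i,\alpha_i/|\alpha_i|)}$. Its norm is defined by the kernel
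$$K(x,y)\,g(\xi,\eta)^2,$$
where $g$ is a continuous real positive semidefinite kernel with $g(\xi,\xi)=1$. The spherical Gaussian used in [1] has this form.

For either representation, let $e_m(\mu)$ be the infimum of $\|\mu-\hat\mu\|$ over sums $\hat\mu$ of at most $m$ Diracs, with arbitrary centres and weights. Let $\mathcal E^{\rm cur}_m(M,L)$ and $\mathcal E^{\rm var}_m(M,L)$ be the suprema of $e_m$ over closed shapes of size at most $M$ in $[0,L]^d$. The value $L=\infty$ means that the extent is unrestricted.

## 4. Kernels, sampling and integral currents

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$, $k$ and the order $J$ in Algorithm 1.

### 4.1 Radial kernels

Let $K_t(x,y)=e^{-t|x-y|^2/2}$, with scalar RKHS $H_t$ and dual norm $\|\cdot\|_t$. The Gaussian of width $\sigma$ is $K_{1/\sigma^2}$. By a *radial kernel* we mean a mixture $K=\int K_t\,d\gamma(t)$, where $\gamma$ is a probability measure on $(0,\infty)$ [24]. For both currents and varifolds,
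$$\|\mu\|^2=\int\|\mu\|_t^2\,d\gamma(t).\tag{4.1}$$
Examples are sums of Gaussians, the Cauchy kernel, and the Matérn kernel of smoothness $\nu>0$. The last has $d\gamma\propto t^{-\nu-1}e^{-1/(2t)}dt$, and its RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.

The space $H_1$ embeds continuously in every $H^s(\mathbb R^d)$. By scaling,
$$\sup_x|D^jv(x)|\le C_j\,t^{j/2}\|v\|_{H_t^p},\qquad j\ge0.\tag{4.2}$$

### 4.2 Sampling

**Lemma 4.1 (Maurey [6]).** *Let $\mathcal D$ be a set of vectors of norm at most $b$ in a Hilbert space. Every point of its closed convex hull is at distance at most $b/\sqrt m$ from the set of averages of $m$ elements of $\mathcal D$.*

**Lemma 4.2 (balanced rounding [20]).** *Given finitely many $a_e\in\mathbb R^N$ and $w_e>0$, there are random $\theta_e\ge0$, at most $N+1$ of them nonzero, such that*
$$\mathbb E\theta_e=1,\qquad \sum\theta_ew_e=\sum w_e,\qquad \sum\theta_ea_e=\sum a_e .$$
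*They can be drawn with $O(N^3)$ operations per index.*

*Proof.* Start from $\theta=1$. While at least $N+2$ entries are positive, choose $N+2$ of them and a vector $z\ne0$ supported there with $\sum z_ew_e=0$ and $\sum z_ea_e=0$. The entries of $z$ take both signs, so $\{s:\theta+sz\ge0\}$ is a bounded interval with $0$ in its interior. Move to one of its endpoints, with probabilities that give the step mean zero. Each step removes a positive entry. ∎

### 4.3 Integral currents

We use the following classical facts [13], [14, §§4.1–4.3]. Here $\omega_k$ is the volume of the unit ball in $\mathbb R^k$, and $|S|$ is the mass measure of $S$.

- **(G1) Compactness.** A sequence of integral currents in a fixed closed ball, with bounded mass and boundary mass, has a subsequence converging weakly to an integral current. Mass is lower semicontinuous.
- **(G2) Slicing.** Let $S$ be integral, $u$ be 1-Lipschitz and $f(s)=|S|(\{u\le s\})$. For almost every $s$, the restriction of $S$ to $\{u\le s\}$ is integral. Its boundary is the restriction of $\partial S$ plus a slice of mass at most $f'(s)$.
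- **(G3) Cones.** If $S$ is an integral $j$-current in the closed ball $B(x,s)$, the cone $C_xS$ with vertex $x$ is integral and has mass at most $s\,\mathbf M(S)/(j+1)$. For $j\ge1$, $\partial C_xS=S-C_x\partial S$.
- **(G4) Density.** If $S$ is an integral $k$-current, then for $|S|$-almost every $x$ the ratio $|S|(B(x,s))/(\omega_ks^k)$ tends to a positive integer as $s\to0$.
- **(G5) Isoperimetry.** For $k\ge2$, every closed integral $(k-1)$-current $Z$ bounds an integral $k$-current of mass at most $C\,\mathbf M(Z)^{k/(k-1)}$.

## 5. Main results

### 5.1 Algorithms and theoretical guarantees

The first theorem has no dimension-dependent constants.

**Theorem 5.1.** *Let $T$ be a closed integral $k$-current in $\mathbb R^d$ with compact support and mass at most $M$. Let $m\ge1$, and let $r_*=(M/(\omega_km))^{1/k}$ be the radius of a flat $k$-disc of volume $M/m$.*

1. *There is a set $Y\subset\operatorname{spt}T$ of at most $m$ points such that every Lipschitz field $v$ on $\operatorname{spt}T$ vanishing on $Y$ satisfies*
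$$|T(v)|\le4\sqrt e\,Mr_*\operatorname{Lip}(v).$$
2. *Let $K$ be any kernel with $K(x,x)+K(y,y)-2K(x,y)\le|x-y|^2/\sigma^2$, such as the Gaussian of width $\sigma$. Then some sum $\hat\mu$ of at most $3m$ Diracs centred on $\operatorname{spt}T$ satisfies*
$$\|T-\hat\mu\|\le\frac{7Mr_*}{\sigma\sqrt m}.$$

*Both parts remain true if the mass bound is weakened to*
$$\mathbf M(T-\partial Q_0)+\frac{k+1}{3r_*}\mathbf M(Q_0)\le M\tag{5.1}$$
*for some compactly supported integral $(k+1)$-current $Q_0$.*

For surfaces, the bound in part 2 is less than $4M^{3/2}/(\sigma m)$. Condition (5.1) covers noise. If a solid in $\mathbb R^3$ differs by volume at most $r_*M/2$ from a solid of surface area at most $M/2$, the theorem applies to its boundary, however large the area of that boundary is.

Theorem 5.1 is an existence result. The following algorithm constructs a compression of a mesh, and also exploits higher smoothness of the kernel. A *dipole* is a functional $(\delta_x-\delta_y)\alpha$ with $\alpha\in\mathbb R^p$.

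**Algorithm 1 (dipole compression).**

*Input:* a mesh current $\mu$ of size at most $M$, integers $m\ge1$ and $J\ge0$, and a length $\ell\ge r:=(M/m)^{1/k}$.

1. Let $\ell^*$ be the first of $r,2r,4r,\dots$ that is at least $\ell$. Form nested grids of cubes of sides $r,2r,\dots,\ell^*$, with a common shift drawn uniformly from $[0,\ell^*)^d$. Cubes of side $\ell^*$ are *top cubes*.
2. In each cube $q$ containing a centroid, choose one such centroid $x_q$ and compute $\mu(q)=\sum_{c_i\in q}\alpha_i$.
3. With $q'$ the parent of $q$, and $q(i)$ the smallest cube containing $c_i$, write the telescoping sum
$$\mu=\sum_{q\text{ top}}\delta_{x_q}\mu(q)+\sum_{q\text{ not top}}(\delta_{x_q}-\delta_{x_{q'}})\mu(q)+\sum_i(\delta_{c_i}-\delta_{x_{q(i)}})\alpha_i.\tag{5.2}$$
For each dipole $e=(\delta_x-\delta_y)\alpha$ here, let $R_e$ be the side of $q'$ or $q(i)$ respectively. Give it the weight $w_e=R_e|\alpha|/r^{k+1}$, and discard it if $w_e=0$.
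4. If $W=\sum_e\min(1,w_e)$ exceeds $2C_0m$, with $C_0$ from Lemma 6.1, return to step 1.
5. Keep the first sum in (5.2) and all dipoles with $w_e\ge1$. In each top cube, group the other dipoles into batches of total weight less than $2$, all but one having weight at least $1$.
6. Apply Lemma 4.2 independently in each batch, where $a_e$ lists the values of $e$ on a basis of the polynomial fields of degree at most $J$. Replace $e$ by $\theta_ee$, and return the resulting sum $\hat\mu$.

**Theorem 5.2.** *Let $\mu$ be the current of a mesh with $n$ simplices and size at most $M$. Suppose that the mesh is covered by $m$ axis-parallel cubes of side $\ell\ge r=(M/m)^{1/k}$. Suppose also that it is closed, or more generally has boundary measure at most $M/\ell$.*

*Then Algorithm 1 runs in expected time $O(n(1+\log(\ell/r)))$. Its output is supported on at most $Cm$ of the centroids, satisfies $\mathbb E\hat\mu=\mu$, and obeys*
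$$\mathbb E\|\mu-\hat\mu\|^2\le C\,\frac{M^2}{m}\int\min(1,tr^2)\,\min(1,t\ell^2)^J\,d\gamma(t)\tag{5.3}$$
*for every radial kernel.*

*In the exact model, under the same hypotheses and for each radial kernel, some sum of at most $Cm$ Diracs centred on the shape satisfies the same error bound.*

The running time counts real arithmetic, integer parts and hashing at unit cost. For a closed shape in $[0,L]^d$ one may always take $\ell=\max(r,2Lm^{-1/d})$. For $J=0$, the error bound does not involve the extent of the shape.

**Theorem 5.3.** *Let $K$ be radial, and suppose that $r=(M/m)^{1/k}\le\ell=Lm^{-1/d}$. There are constants $c,C$ such that*
$$\mathcal E_m^{\rm cur}(M,L)^2\ge c\,\frac{M^2}m\int_I\min(1,tr^2)\,d\gamma(t),\qquad \mathcal E_m^{\rm var}(M,L)^2\ge c\,\frac{M^2}m\,\gamma(I),$$
*where $I=[C\ell^{-2},\infty)$ in the discrete model and $I=[C\ell^{-2},r^{-2}]$ in the exact model.*

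### 5.2 Application to compression of currents and varifolds

We write $\asymp$ for equality up to constant factors.

**Corollary 5.4.** *Let $r=(M/m)^{1/k}$ and $m\ge m_0(d,k)$.*

1. *In the discrete model, for every radial kernel $K(x,y)=\kappa(|x-y|)$,*
$$\mathcal E^{\rm cur}_m(M,\infty)\asymp\frac M{\sqrt m}\sqrt{1-\kappa(r)},\qquad \mathcal E^{\rm var}_m(M,\infty)\asymp\frac M{\sqrt m}.$$
2. *In either model, for the Gaussian of width $\sigma$ and $M/\sigma^k\le m\le c(L/\sigma)^d$,*
$$\mathcal E^{\rm cur}_m(M,L)\asymp\frac M{\sqrt m}\cdot\frac r\sigma,\qquad \mathcal E^{\rm var}_m(M,L)\asymp\frac M{\sqrt m}.$$
3. *In either model, for the Matérn kernel with $M$, $L$ and $\nu$ fixed and $m\to\infty$,*
$$\mathcal E^{\rm cur}_m(M,L)\asymp\begin{cases}m^{-1/2-\nu/k},&0<\nu<1,\\ m^{-1/2-1/k}\sqrt{\log m},&\nu=1,\\ m^{-1/2-1/k-(\nu-1)/d},&\nu>1,\end{cases}$$
*while $\mathcal E^{\rm var}_m(M,L)\ge c\,m^{-1/2-\nu/d}$.*

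*The constants in parts 1 and 2 depend only on $d$ and $k$. Those in part 3 also depend on $M$, $L$ and $\nu$.*

A single run of Algorithm 1 therefore attains the worst-case rate for all Matérn kernels with $\nu<J+1$, and for all Gaussians in the range of part 2.

### 5.3 Choice of $m$

A flat patch of area $A\gg\sigma^2$ has Gaussian norm of order $\sigma\sqrt A$, so $\tau\sigma\sqrt A$ is a natural tolerance. By Theorem 5.1, the exact current of any closed surface of area $A$ can be compressed to this tolerance with
$$3\left\lceil\frac{4A}{\sigma^2\tau}\right\rceil$$
Diracs. For surfaces of unrestricted extent, this order is necessary in the worst case as $\tau\to0$. The corresponding order for varifolds is $A/(\sigma^2\tau^2)$.

The centres from Algorithm 1 can also be added to those sampled in [1]. Orthogonal projection onto the union then satisfies both (5.3) and the bounds of [1].

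### 5.4 Application to LDDMM matching

A diffeomorphism acts on currents by $\varphi_\#(\delta_x\alpha)=\delta_{\varphi(x)}(\wedge^kD\varphi(x))\alpha$. Fix an integer $s>d/2+1$. Let $\mathcal G_\Lambda$ be the set of $C^{s+1}$ diffeomorphisms of $\mathbb R^d$ with
$$\|D\varphi^{-1}\|_\infty\le\Lambda,\qquad \sigma^{j-1}\|D^j\varphi\|_\infty\le\Lambda\quad(1\le j\le s+1).$$
LDDMM flows of bounded energy lie in such a set when the deformation kernel is sufficiently smooth [25].

**Corollary 5.5.** *For a mesh as in Theorem 5.2, the output of Algorithm 1 satisfies, in the Gaussian norm of width $\sigma$,*
$$\mathbb E\sup_{\varphi\in\mathcal G_\Lambda}\|\varphi_\#\mu-\varphi_\#\hat\mu\|^2\le C_{\Lambda,s}\,\frac{M^2r^2}{\sigma^2m}.$$

Thus a template and a target can each be compressed once. The discrepancy $\|\varphi_\#\mu_{\rm template}-\mu_{\rm target}\|$ is then preserved over all of $\mathcal G_\Lambda$, at the rate of Corollary 5.4(2). The matching scheme of [1] transports the dense template and projects at every iteration. Here one transports only $O(m)$ points, but also needs the Jacobians at those points.

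## 6. Proofs of main results

### 6.1 The dimension-free bound

*Proof of Theorem 5.1.* We assume (5.1), since the mass bound is the case $Q_0=0$. The plan is to write $T$ as a current covered by $m$ small balls plus the boundary of a current of small mass.

Put $\rho=\sqrt e\,r_*$, and fix a closed ball containing the supports of $T$ and $Q_0$. By (G1), the functional
$$F(Q)=\mathbf M(T-\partial Q)+\frac{k+1}{2\rho}\mathbf M(Q)$$
has a minimiser $Q$ among integral $(k+1)$-currents in this ball. Since $2\sqrt e>3$, we have $F(Q)\le M$. The current $S=T-\partial Q$ is closed.

Let $X$ be the set of points where (G4) holds for $S$. Fix $x\in X$, let $S_s$ be the restriction of $S$ to $B(x,s)$, and put $f(s)=\mathbf M(S_s)>0$. For almost every $s$, the current $Q+C_xS_s$ is a competitor, and
$$T-\partial(Q+C_xS_s)=S-S_s+C_x\partial S_s .$$
Minimality, (G2) and (G3) give
$$f(s)\le\frac sk f'(s)+\frac s{2\rho}f(s).$$
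Hence $(\log f)'\ge k/s-k/(2\rho)$ almost everywhere. As $\log f$ is nondecreasing, it follows that $e^{ks/(2\rho)}s^{-k}f(s)$ is nondecreasing. Comparing $s=\rho$ with $s\to0$ gives
$$|S|(B(x,\rho))\ge e^{-k/2}\omega_k\rho^k=M/m .$$

Take a maximal subset $Z\subset X$ whose points are more than $2\rho$ apart. The balls $B(z,\rho)$ are disjoint and $\mathbf M(S)\le M$, so $|Z|\le m$. Every point of $X$ is within $2\rho$ of $Z$. For each $z\in Z$ choose a nearest point $y(z)\in\operatorname{spt}T$, and set $Y=\{y(z):z\in Z\}$.

Let $v$ be 1-Lipschitz on $\operatorname{spt}T$ and zero on $Y$. For $x\in\operatorname{spt}T$ and $z\in Z$,
$$|v(x)|\le|x-y(z)|\le2|x-z|.$$
Extending $v$ by zero on $Z$ therefore gives a 2-Lipschitz field. Kirszbraun's theorem [14, 2.10.43] extends it to $\mathbb R^d$ with the same constant. Then $|v|\le4\rho$ on $X$, so $|S(v)|\le4\rho\,\mathbf M(S)$.

For a smooth form, the value of its exterior derivative on an orthonormal $(k+1)$-frame is a sum of $k+1$ directional derivatives. Mollifying $v$ thus gives $|\partial Q(v)|\le2(k+1)\mathbf M(Q)$. Adding the two estimates,
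$$|T(v)|\le4\rho F(Q)\le4\sqrt e\,Mr_* .$$
This proves part 1.

For part 2, put $b=4\sqrt e\,Mr_*$ and
$$\mathcal D=\left\{b\,\frac{(\delta_x-\delta_y)\alpha}{|x-y|}:\ x\ne y\in\operatorname{spt}T,\ |\alpha|=1\right\}.$$
The elements of $\mathcal D$ have norm at most $b/\sigma$. Let $\Pi$ be the orthogonal projection of $V^*$ onto the orthogonal complement of the Diracs centred on $Y$.

We claim that $\Pi T$ lies in the closed convex hull of $\Pi\mathcal D$. Otherwise, separation gives $v\in V$ vanishing on $Y$ with
$$T(v)>\sup_{e\in\mathcal D}e(v)=b\operatorname{Lip}(v|_{\operatorname{spt}T}),$$
which contradicts part 1.

Since $4\sqrt e<7$, Lemma 4.1 gives an average $\eta$ of $m$ elements of $\mathcal D$ with $\|\Pi(T-\eta)\|\le7Mr_*/(\sigma\sqrt m)$. Take $\hat\mu=\eta+(I-\Pi)(T-\eta)$, which has at most $3m$ centres. ∎

### 6.2 Analysis of the algorithm

The geometry of the shape enters through one estimate.

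**Lemma 6.1.** *Under the hypotheses of Theorem 5.2, a uniformly random shift gives $\mathbb EW\le C_0m$, where $C_0$ depends only on $d$ and $k$.*

*Proof.* The dipoles in the last sum of (5.2) have total weight $\sum_i|\alpha_i|/r^k\le m$. It remains to treat the cubes.

Fix a side $R<\ell^*$, so that $R<\ell$. For a cube $q$ of this side, let $S_q$ be the integral current formed by the simplices with centroid in $q$. The integral of the tangent $k$-vector over $S_q$ is $\mu(q)$. Constant forms are exact, so this integral depends only on $\partial S_q$. For $k\ge2$, (G5) therefore gives
$$|\mu(q)|\le C\,\mathbf M(\partial S_q)^{k/(k-1)}.$$
Since $\min(1,w)\le w^{1-1/k}$, we obtain
$$\min\left(1,\frac{2R|\mu(q)|}{r^{k+1}}\right)\le C\left(\frac R{r^{k+1}}\right)^{1-1/k}\mathbf M(\partial S_q).\tag{6.1}$$
This also holds for $k=1$, since then either $\mu(q)=0$ or $\mathbf M(\partial S_q)\ge1$.

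A face glued between $\Delta_i$ and $\Delta_j$ contributes to $\sum_q\mathbf M(\partial S_q)$ only if the grid separates $c_i$ from $c_j$. This has probability at most $\sqrt d\,(h_i+h_j)/R$. The face has volume at most $\min(h_i,h_j)^{k-1}$, and is then counted twice. Each simplex has $k+1$ faces, and the unglued faces contribute at most $M/\ell\le M/R$. Hence
$$\mathbb E\sum_q\mathbf M(\partial S_q)\le CM/R.\tag{6.2}$$

By (6.1), (6.2) and $M=mr^k$, the expected contribution to $W$ of the cubes of side $R$ is at most
$$C\left(\frac R{r^{k+1}}\right)^{1-1/k}\frac MR=Cm\left(\frac rR\right)^{1/k}.$$
Summing this geometric series over $R=r,2r,4r,\dots$ proves the lemma. ∎

**Lemma 6.2.** *The error $\zeta=\sum_e(\theta_e-1)e$ of any batch satisfies, for every $t>0$,*
$$\|\zeta\|_t^2\le Cr^{2k}\min(1,tr^2)\min(1,t\ell^2)^J.$$

*Proof.* Let $\|v\|_{H_t^p}\le1$. By Lemma 4.2, $\sum_e|\theta_e-1|w_e\le4$. Each dipole has length at most $\sqrt d\,R_e$ and a vector of norm $w_er^{k+1}/R_e$, with $R_e\ge r$. By (4.2),
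$$|e(v)|\le C\,\frac{w_er^{k+1}}{R_e}\min(1,\sqrt t\,R_e)\le Cw_er^k\min(1,\sqrt t\,r).$$
Summing proves the claim when $t\ell^2\ge1$.

Suppose that $t\ell^2<1$, so that also $tr^2<1$. Let $P$ be the Taylor polynomial of $v$ of degree $J$ at a point of the top cube containing the batch. On that cube, (4.2) gives $\operatorname{Lip}(v-P)\le C\ell^Jt^{(J+1)/2}$. Thus
$$|e(v-P)|\le Cw_er^{k+1}\ell^Jt^{(J+1)/2}.$$
Step 6 ensures that $\zeta(P)=0$, so summing again proves the claim. ∎

*Proof of Theorem 5.2.* By Lemma 6.1 and Markov's inequality, a shift is accepted with probability at least $1/2$. Each level has at most $n$ occupied cubes, and there are $O(1+\log(\ell/r))$ levels. With Lemma 4.2, this gives the running time.

Condition on the accepted shift. At most $2^dm$ top cubes are occupied, at most $W$ dipoles are kept in step 5, and there are at most $W+2^dm$ batches. Each batch retains a bounded number of dipoles. So $\hat\mu$ has at most $Cm$ centres.

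The batch errors are independent and have mean zero. Hence $\mathbb E\hat\mu=\mu$, and Lemma 6.2 gives
$$\mathbb E\|\mu-\hat\mu\|_t^2=\sum_\zeta\mathbb E\|\zeta\|_t^2\le Cmr^{2k}\min(1,tr^2)\min(1,t\ell^2)^J.$$
Since $mr^{2k}=M^2/m$, the bound (5.3) follows from (4.1).

In the exact model, let $S_q$ be the restriction of $T$ to $q$. Cut $T$ by the grid hyperplanes, one coordinate direction at a time. By (G2), the pieces are almost surely integral, and each direction adds at most $2M/R$ to the expected total boundary mass. Thus (6.1) and (6.2) hold again. Fix a shift for which the cubes contribute at most $C_0m$ to $W$.

Subdivide the cubes of side $r$ into very small cubes, and concentrate the vector mass of each at one of its points in $\operatorname{spt}T$. The resulting finite sum has the same vector in every original cube, and total variation at most $M$. By uniform continuity of $K$, it is arbitrarily close to $T$ in norm. The size and error estimates above apply to it, and some realisation attains the mean-square bound. ∎

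### 6.3 Lower bounds

**Lemma 6.3.** *Let $h$ be a bounded continuous kernel with RKHS $H$, and let $\mu$ be a finite $\mathbb R^p$-valued measure. Suppose that $|\mu(f_1f_2)|\le\beta\|f_1\|_H\|f_2\|_{H^p}$ for all $f_1,f_2$. Then, in the dual norm of the kernel $h^2$, every sum $\hat\mu$ of $m$ Diracs satisfies*
$$\|\mu-\hat\mu\|^2\ge\|\mu\|^2-m\beta^2.$$

*Proof.* By the reproducing property, the bilinear form $\Gamma_\mu(f_1,f_2)=\mu(f_1f_2)$ has squared Hilbert–Schmidt norm
$$\iint h(x,y)^2\langle d\mu(x),d\mu(y)\rangle=\|\mu\|^2 .$$
The same identity holds for $\mu-\hat\mu$. The form $\Gamma_{\hat\mu}$ has rank at most $m$, and the singular values of $\Gamma_\mu$ are at most $\beta$. The Eckart–Young theorem gives the result. ∎

**Lemma 6.4.** *Let $q$ range over cubes with disjoint interiors and side at least $t^{-1/2}$. Put $[f]_q=\sup_q(|f|+t^{-1/2}|Df|)$. Then $\sum_q[f]_q^2\le C\|f\|^2_{H_{t/2}}$.*

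*Proof.* Rescale to $t=1$. In each $q$, choose a unit subcube containing a point where the supremum is attained. Apply the Sobolev embedding $H^s\subset C^1$, for an integer $s>d/2+1$, on these subcubes and sum. Finally, use $H_{1/2}\subset H^s(\mathbb R^d)$. ∎

*Proof of Theorem 5.3.* Let $D$ be a large constant. Divide $[0,L]^d$ into $N=\lceil(Dm)^{1/d}\rceil^d$ cubes of side $\ell'=LN^{-1/d}$, and put
$$a=\left(\frac{M}{(k+2)N}\right)^{1/k}.$$
Since $k<d$ and $r\le\ell$, for large $D$ we have $a\le\ell'/3$ and $a\le r/2$.

Let $B$ be the current or varifold of the boundary of a regular $(k+1)$-simplex of edge $a$. In some of the cubes, place a translate of this shape with a vertex at the centre. The result is a closed shape of size at most $M$, whose current or varifold we call $\mu$.

Let $I'=[\ell'^{-2},\infty)$ in the discrete model and $I'=[\ell'^{-2},r^{-2}]$ in the exact model. Put $\beta(t)=a^k\min(1,a\sqrt t)$ for currents and $\beta(t)=a^k$ for varifolds. We prove two estimates for $t\in I'$, with constants independent of $D$.

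*The norm of one simplex.* We claim that
$$\|B\|_t^2\ge c_1\beta(t)^2.\tag{6.3}$$
For the discrete current, the face vectors sum to zero and the centroids are at mutual distance $a/(k+1)$. Hence
$$\|B\|_t^2=\left(1-e^{-ta^2/(2(k+1)^2)}\right)\sum_i|\alpha_i|^2,$$
which gives (6.3).

For the exact current, $ta^2\le1/4$. Choose coordinates in which the simplex has a vertex at $0$ and spans the first $k+1$ directions. The form $v=x_1e^{-t|x|^2/2}\,dx_2\wedge\dots\wedge dx_{k+1}$ has norm $t^{-1/2}$. By Stokes' theorem, $|B(v)|$ is the integral of $(1-tx_1^2)e^{-t|x|^2/2}\ge1/2$ over the simplex. So $\|B\|_t\ge c\sqrt t\,a^{k+1}$.

For varifolds, all terms in the squared norm are nonnegative. The interaction of one face with itself is at least $ca^{2k}$ in either model.

*The bilinear form.* Apply Lemma 6.3 with $h=K_{t/2}$ for currents, and $h=K_{t/2}\,g$ for varifolds. We claim that every sum $\hat\mu$ of $m$ Diracs satisfies
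$$\|\mu-\hat\mu\|_t^2\ge\|\mu\|_t^2-C_1m\beta(t)^2.\tag{6.4}$$

For currents, the translate $B_q$ in a cube $q$ annihilates constants, has total variation at most $Ca^k$, and has diameter at most $a$. Therefore
$$|B_q(f_1f_2)|\le C\beta(t)[f_1]_q[f_2]_q .$$
Summing with the Cauchy–Schwarz inequality and Lemma 6.4 gives $|\mu(f_1f_2)|\le C\beta(t)\|f_1\|\|f_2\|$.

For varifolds, each section $f_j(\cdot,\xi)$ has norm at most $\|f_j\|$ in $H_{t/2}$, since $g(\xi,\xi)=1$. Fix $(x,\xi)$ in the support of $B$. By Lemma 6.4, the sum of $|f_1f_2|$ over its translates is at most $C\|f_1\|\|f_2\|$. Integrating against $B$ gives the same bound. This proves (6.4).

*Choice of cubes.* Occupy each cube independently with probability $1/2$. Then $\mathbb E\|\mu\|_t^2$ is at least the variance $N\|B\|_t^2/4$. By (6.3), some choice of cubes satisfies
$$\int_{I'}\|\mu\|_t^2\,d\gamma\ge\frac{c_1N}4\int_{I'}\beta^2\,d\gamma .$$
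Fix $D\ge8C_1/c_1$. By (4.1) and (6.4),
$$e_m(\mu)^2\ge C_1m\int_{I'}\beta^2\,d\gamma .$$
Since $a\asymp r$, $\ell'\asymp\ell$ and $mr^{2k}=M^2/m$, the theorem follows. ∎

**Remark 6.5.** In the exact model for surfaces in $\mathbb R^3$, one can join the tetrahedra by thin tubes and round the edges. This changes the area, current and varifold arbitrarily little, so the lower bounds also hold over smooth embedded spheres.

Neither closedness nor integer multiplicity can be dropped from Corollary 5.4(2). In the proof above, take $B$ to be a single $k$-simplex of edge $a$. Alternatively, take the boundary of a simplex of edge $\sigma/3$ with real multiplicity $(3a/\sigma)^k$. In both cases (6.3) and (6.4) hold at $t=\sigma^{-2}$ with $\beta=a^k$, and the error is at least $cM/\sqrt m$.

### 6.4 Proofs of the corollaries

*Proof of Corollary 5.4.* For upper bounds on currents, apply Theorem 5.2 with $\lfloor m/C\rfloor$ in place of $m$. This changes $r$ and $\ell$ by bounded factors. For varifolds, Lemma 4.1 gives $e_m\le M/\sqrt m$.

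For part 1, take $J=0$ and let $L\to\infty$ in Theorem 5.3. The bounds agree because $\min(1,tr^2)\asymp1-e^{-tr^2/2}$. For part 2, $\gamma$ is the unit mass at $\sigma^{-2}$, and the range of $m$ ensures that $r\le\ell$ and $\sigma^{-2}\in I$.

For part 3, we have $r\asymp m^{-1/k}$ and $\ell\asymp m^{-1/d}$. Take $J>\nu-1$. Splitting the integral in (5.3) at $\ell^{-2}$ and $r^{-2}$ bounds it by a constant times
$$r^2\ell^{2\nu-2}+r^2\int_{\ell^{-2}}^{r^{-2}}t^{-\nu}\,dt+r^{2\nu}.$$
This has order $r^{2\nu}$, $r^2\log(\ell/r)$ or $r^2\ell^{2\nu-2}$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Since $\ell/r\to\infty$, the integral in Theorem 5.3 has the same order. Finally, $\gamma(I)\asymp\ell^{2\nu}$. ∎

*Proof of Corollary 5.5.* Rescale to $\sigma=1$. We have $(\varphi_\#\mu)(v)=\mu(\varphi^*v)$, where $\varphi^*v=(\wedge^kD\varphi)^{T}(v\circ\varphi)$. The chain rule and a change of variables give
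$$\|\varphi^*v\|_{H^s}\le C_{\Lambda,s}\|v\|_{H^s}\le C_{\Lambda,s}\|v\|_{H_1^p}$$
for all $\varphi\in\mathcal G_\Lambda$. So $\|\varphi_\#(\mu-\hat\mu)\|$ is at most a constant times the Matérn norm of $\mu-\hat\mu$ with $\nu=s-d/2>1$. For this kernel $\int t\,d\gamma<\infty$, and (5.3) gives the result. ∎

## 7. Comparison with leverage score sampling

Leverage scores depend on the centroids and cannot detect cancellation between normals. We show that this can cost a power of $m$, even when all triangles are congruent.

Let $\mathbf K$ be the kernel matrix of the centroids, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Use the ridge $\lambda=m^{-1}\sum_{j>m}\lambda_j$ of [1, 23]. Draw $s$ centroids independently, with probabilities proportional to the scores $(\mathbf K(\mathbf K+\lambda I)^{-1})_{ii}$. Let $\hat\mu_s$ be the orthogonal projection of $\mu$ onto their Diracs.

**Proposition 7.1.** *For each kernel below and all sufficiently large $m$, there is a closed embedded mesh of size $1$ in $\mathbb R^3$, made of congruent equilateral triangles, such that the following holds for $m\le s\le m^2$.*

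1. *For $K=e^{-|x-y|^2/2}$, we have $\mathbb E\|\mu-\hat\mu_s\|^2\ge c\,e^{-8s/m}/m$.*
2. *For $K=e^{-|x-y|}$, we have $\mathbb E\|\mu-\hat\mu_s\|^2\ge c\,(m/s)^{3/2}/m$.*

With $O(m)$ centres, Algorithm 1 has mean squared error $O(m^{-2})$ in the first case and $O(m^{-3/2})$ in the second. Part 2 covers the logarithmic oversampling used in [1]. For the Gaussian, we claim a separation only when $s/m$ is bounded.

*Proof.* Let $N=\lceil\sqrt m\rceil$ in part 1 and $N=1$ in part 2. Take an integer $u$, large in terms of $m$, and put $n=8Nu^2$ and $h=n^{-1/2}$. The mesh consists of $n/8$ small regular tetrahedra of edge $h$, and $N$ large ones of edge $\rho=uh=(8N)^{-1/2}$. The large ones are subdivided into triangles of edge $h$. There are $n$ triangles, so the size is $1$.

Place the tetrahedra far apart. We compute the scores in the limit where $\mathbf K$ is block diagonal. Scores and projection errors are continuous functions of this positive definite matrix, and there are finitely many subsets of centroids. The estimates therefore persist, with slightly worse constants, at large finite separation.

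The small blocks have total trace $n/2$ and eigenvalues at most $4$. For $n\ge16m$ this gives $n/(4m)\le\lambda\le n/m$. The sum of all scores is thus at least $(n/2)/(\lambda+4)\ge2m/5$.

*Part 1.* A large block has order $n/(2N)$ and entries at least $1-\rho^2/2$. Its eigenvalues after the first therefore sum to at most $n\rho^2/(4N)\le\lambda/8$, so its scores sum to at most $9/8$. Each draw hits it with probability at most $4/m$. It is missed with probability at least $e^{-8s/m}$, and then contributes at least $\|B\|^2/2$ to the squared error, where $B$ is its current.

Test $B$ on $v(x)=xe^{-|x|^2/2}$, with the origin at a vertex. The centroid rule is exact on linear fields, so $B(v)$ is three times the enclosed volume plus $O(\rho^5)$. Hence $\|B\|^2\ge c\rho^6$. As $N\rho^6\ge c/m$, part 1 follows.

*Part 2.* Here $\|K(\cdot,x)-K(\cdot,y)\|^2\le2|x-y|$. Cover the large tetrahedron by $j$ patches of diameter $Cj^{-1/2}$. This shows that the eigenvalues of its block after the first $j$ sum to at most $Cnj^{-1/2}$. With $j=\lceil m^{2/3}\rceil$, its scores sum to at most $j+Cmj^{-1/2}\le Cm^{2/3}$. The number $X$ of draws that hit it therefore satisfies $\mathbb EX\le Csm^{-1/3}$.

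Choose $2(X+1)$ disjoint balls of radius $\varepsilon=c(X+1)^{-1/2}$, centred on one large face and meeting no other face. At least $X+1$ of them contain no sampled centroid. Let $v$ be the face normal times a sum of smooth nonnegative bumps of height $1$, one in each of these empty balls.

Then $\hat\mu_s(v)=0$. Since $X\le m^2$, taking $u$ large ensures $h\ll\varepsilon$, and so $\mu(v)\ge c$. The RKHS is $H^2(\mathbb R^3)$, in which $\|v\|^2\le C(X+1)/\varepsilon$. The squared error is therefore at least $c(X+1)^{-3/2}$, and Jensen's inequality completes the proof. ∎

## 8. Conclusion

An area bound alone forces the current of a closed shape to be more compressible than a general measure of the same mass. We have determined the size of this gain for Matérn kernels, for Gaussians with $M/\sigma^k\le m\le c(L/\sigma)^d$, and for all Gaussian mixtures on meshes of unrestricted extent. Varifolds do not share it. For meshes, the gain is realised by summing normals in a randomly shifted tree and sampling the resulting dipoles.

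The constants in Algorithm 1 have not been optimised, and we have not tested it numerically. It remains open whether a comparably fast algorithm attains the absolute constant of Theorem 5.1, and whether matching pursuit attains the rates of Corollary 5.4.
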